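# Sharp Thresholds for Algebraic Adversarial Attacks by Finite Symmetry Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An algebraic adversarial attack moves an input by a symmetry of the network, keeping the output and changing the explanation. Simpson et al. obtain arbitrarily small attacks from the Lie algebra of the symmetry group. We observe that on ReLU networks such attacks never change Smooth Grad or C-LIME, so an attacker must use the finite part of the group. We then determine, up to a factor $C^n$, how large a finite orthogonal symmetry group must be to guarantee an attack of size $\varepsilon$ in dimension $n$. For typical inputs in the Euclidean unit ball the threshold is $\varepsilon^{-n/2}$, the square root of the packing bound. For almost all inputs it has three regimes, with transitions at $\varepsilon=1/n$ and $\varepsilon=n^{-3/2}$. We also find the threshold in the $\infty$-norm. Networks with one hidden layer match all three bounds in every even dimension.

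## 1 Introduction

Post-hoc explanations can be altered by small perturbations that preserve a network's prediction [3, 4]. Simpson et al. [1, 2] produce such perturbations without optimisation. They take $\tilde x=gx$, where $F\circ g=F$. For a network with first layer $Wx+b$, they choose $g$ from $P_W\ltimes\ker W$, where $P_W=\{g\in \mathrm{GL}_n:Wg=W\}$. They leave other symmetry groups to future work.

The size of the attack is controlled by [1, Proposition 3.4]. It asserts that every matrix Lie group contains some $g\ne\mathrm{Id}$ with $\|gx-x\|\le\varepsilon$. The proof needs a non-zero Lie algebra, and the assertion fails for finite groups such as $\{\pm\mathrm{Id}\}$. This case cannot be avoided, because no connected group of affine symmetries of a ReLU network changes Smooth Grad. We therefore ask how far the proposition extends to finite groups.

We make three contributions:

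1. We identify the finite group $\Gamma_F$ that accounts for all attacks by orthogonal symmetries on Smooth Grad and C-LIME (Proposition 3.2).
2. We show that the order of $\Gamma_F$ alone can force a small attack, whatever the rank of $W$ (Theorem 3.4). The main step is a sharp bound on separated orbits of arbitrary finite orthogonal groups (Theorem 5.5).
3. We construct networks showing that none of our thresholds can be lowered by more than a factor $C^n$.

Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 describes the structure of finite symmetry groups, from which Section 5 derives the upper bounds. Section 6 gives the matching networks, and Section 7 concludes. The group-theoretic results that we quote are stated in the Appendix.

## 2 Related Work

### 2.1 Symmetry and Adversarial Explainability

Ghorbani et al. [3] and Dombrowski et al. [4] attack explanations by optimisation. Algebraic attacks were introduced with a Euclidean budget in [2] and an $\infty$-norm budget in [1]. Crabbé and van der Schaar [5] study the equivariance of explanations under finite symmetry groups. Shahverdi et al. [6] show that symmetries of identifiable networks act layer by layer. We know of no earlier work relating the order of a symmetry group to the size of an attack.

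### 2.2 Separated Orbits of Finite Groups

An input with no small attack has a separated orbit, which is a group code in the sense of Slepian [7]. A volume argument bounds such an orbit by $(3/\varepsilon)^n$. Siqueira and Costa [9] use flat tori to halve the exponent for commutative groups. Combining this with Collins's sharp form of Jordan's theorem [10] gives

$$\big(C\min\{\varepsilon^{-1},\,n\varepsilon^{-1/2}\}\big)^n .$$

This is the best earlier bound for arbitrary groups that we know of. It gains nothing over the volume bound when $\varepsilon\ge n^{-2}$.

Our proof uses Green's inverse theorem for primitive linear groups [11], which depends on the classification of finite simple groups. Our treatment of block systems builds on Kempe, Pyber and Shalev [12], who bound permutation groups of given minimal degree. Commutators of small support go back to Jordan and Bochert, and Forney [13] used them to limit non-abelian codes. Our examples adapt the usual random-lattice argument and Slepian's permutation codes [8].

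## 3 Continuous and Finite Algebraic Attacks

By a *ReLU network* we mean a continuous function $F:\mathbb R^n\to\mathbb R$ that is affine on each of finitely many polyhedra covering $\mathbb R^n$. This includes MLPs, CNNs and GCNs with piecewise linear activations and pooling. Smooth Grad [14] is

$$\mathrm{SG}(F,x)=\mathbb E\,\nabla F(x+a),\qquad a\sim\mathcal N(0,\sigma^2\mathrm{Id}),\quad\sigma>0.$$

This is also the large-sample limit of C-LIME [15], so our statements apply to both methods.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The unit balls of the two norms are $B_2$ and $B_\infty$, and $0<\varepsilon\le1$.

**Definition 3.1.** An input $x$ is *exposed* in a given norm if some $g\in\mathrm O_n$ with $F\circ g=F$ moves $x$ by at most $\varepsilon$ in that norm and satisfies $\mathrm{SG}(F,gx)\neq\mathrm{SG}(F,x)$. We set

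$$N_F=\{u:F(x+su)=F(x)\text{ for all }x\in\mathbb R^n,\ s\in\mathbb R\},$$

$$\Gamma_F=\{g\in\mathrm O_n:F\circ g=F,\ g|_{N_F}=\mathrm{Id}\}.$$

**Proposition 3.2.** *Let $F$ be a ReLU network.*

1. *No element of $P_W\ltimes\ker W$, of $\mathrm O(N_F)$, or of any connected group of affine symmetries of $F$ changes Smooth Grad at any input.*
2. *The group $\Gamma_F$ is finite, and the orthogonal symmetry group of $F$ is $\mathrm O(N_F)\times\Gamma_F$.*
3. *At almost every input, every non-identity element of $\Gamma_F$ changes Smooth Grad.*

*Proof.* If $gx-x\in N_F$, then $F(gx+a)=F(x+a)$ for all $a$, so Smooth Grad is unchanged. This covers $\mathrm O(N_F)$. It also covers $P_W\ltimes\ker W$, since $\ker W\subseteq N_F$.

Finitely many affine functions agree with $F$ on some non-empty open set, and their gradients span $N_F^\perp$. An affine symmetry $g$ permutes these functions. If it fixes them all, then $gx-x\in N_F$ for every $x$. A connected group fixes them all, which completes (1). The group $\Gamma_F$ permutes them faithfully, so it is finite. Every orthogonal symmetry preserves $N_F$, which gives the product in (2).

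For $g\in\Gamma_F$ we have $\mathrm{SG}(F,gx)=g\,\mathrm{SG}(F,x)$. The map $(g-\mathrm{Id})\mathrm{SG}(F,\cdot)$ is real analytic, so it vanishes either on a null set or everywhere. In the second case $(g-\mathrm{Id})\nabla F=0$ almost everywhere, because Gaussian convolution is injective on bounded functions. Then $g$ fixes $N_F^\perp$ pointwise, so $g=\mathrm{Id}$. ∎

*Remark 3.3.* The argument for (1) works sample by sample and for any covariance. Hence [1, Theorem 5.11], which claims that $P_W\ltimes\ker W$ attacks Smooth Grad, is false. This objection does not apply to the attacks on integrated gradients in [1].

Define

$$\Lambda_2=\begin{cases}\varepsilon^{-1/2},& n^{-1}\le\varepsilon\le1,\\ n^{-1/2}\varepsilon^{-1},& n^{-3/2}\le\varepsilon\le n^{-1},\\ n^{1/4}\varepsilon^{-1/2},&\varepsilon\le n^{-3/2},\end{cases}\qquad\qquad \Lambda_\infty=\min\Big\{\frac1\varepsilon,\sqrt{\frac n\varepsilon}\Big\}.$$

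With $Y=1/(\varepsilon\sqrt n)$, we can write

$$\Lambda_2=\max\big\{\varepsilon^{-1/2},\ \min\{Y,\sqrt{nY}\}\big\}.\tag{1}$$

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following hold for every ReLU network $F$ on $\mathbb R^n$.*

- *(a) If $|\Gamma_F|>(C/\varepsilon)^{n/2}$, then at least 99% of $B_2$ is exposed in the 2-norm.*
- *(b) If $|\Gamma_F|>(C\Lambda_2)^n$, then almost all of $B_2$ is exposed in the 2-norm.*
- *(c) If $|\Gamma_F|>(C\Lambda_\infty)^n$, then almost all of $B_\infty$ is exposed in the $\infty$-norm.*

*For every even $n$ and every $\varepsilon$, each statement fails with $c$ in place of $C$, for some network with one hidden layer. In the counterexample to (a), at most 1% of $B_2$ is exposed.*

*Remark 3.5.* We always have $\Lambda_2\le\varepsilon^{-2/3}$, with equality at $\varepsilon=n^{-3/2}$. Thus the best bound of the form $(C/\varepsilon)^{\alpha n}$ has $\alpha=1/2$ for typical inputs and $\alpha=2/3$ for almost all inputs.

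Orthogonality is needed. Conjugating any finite group of plane rotations by $\mathrm{diag}(1,T)$, with $T$ large, makes every non-identity element move $e_1$ by at least $2$.

## 4 Finite Groups of Neural Network Symmetries

We let groups act on $\mathbb C^n$. Since a factor $C^n$ is allowed, we may pass to subgroups of index $C^n$. Our aim is a subgroup that is diagonal on some coordinates and permutes the others in small cells.

### 4.1 Monomial Subgroups

A unitary group is *monomial* if it permutes the lines spanned by the vectors of some orthonormal basis. Coordinates and diagonal matrices then refer to that basis.

**Lemma 4.1.** *Every finite $G\le\mathrm U_n$ has a monomial subgroup of index at most $C^n$.*

*Proof.* First let $G$ be primitive. Abelian groups are monomial. By (A1) we may therefore assume that $n$ is large, and we may also assume that the scalars have index at least $e^{n/\log n}$ in $G$. By (A2), $G$ has a normal subgroup $\mathrm{Alt}_m$ with $m\ge cn/\log^4n$.

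By primitivity, this subgroup has only one isotypic component. By (A3), $\mathbb C^n=E\otimes M$, where $E$ is its standard representation and $\dim M\le C\log^4n$. Its centraliser $Z$ in $G$ acts on $M$, and $[G:\mathrm{Alt}_mZ]\le2$. By (A1), $Z$ has an abelian subgroup $Z_0$ of index at most $e^n$. The group $\mathrm{Alt}_{m-1}$ permutes an orthonormal basis of $E$. So $\mathrm{Alt}_{m-1}Z_0$ is monomial, of index at most $2me^n$.

We now induct on $n$, keeping the same constant. If $G$ is reducible, intersect the subgroups obtained for two orthogonal invariant summands.

Otherwise $G$ transitively permutes the summands of a decomposition $\bigoplus V_i$, which are orthogonal [11, Lemma 2.2]. By induction, some orthogonal decomposition of $V_1$ into lines has at most $C^{\dim V_1}$ images under the stabiliser of $V_1$. Its images under $G$ give at most $C^{\dim V_i}$ decompositions of each $V_i$. The group $G$ permutes the at most $C^n$ ways of choosing one for every $i$. The stabiliser of any such choice is monomial. ∎

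### 4.2 Cells and Frames

**Definition 4.2.** Let $H$ be a finite monomial group. A *family of type $(m,t)$* consists of $m\ge7$ mutually orthogonal coordinate subspaces $U_1,\dots,U_m$ of dimension $t$, called *cells*, that are permuted by $H$. A *pure cycle* is an element of $H$ of order 3 that cycles three cells and is the identity on the orthogonal complement of their sum. The family is *full* if every three cells carry a pure cycle.

**Lemma 4.3.** *Suppose $g,h\in H$ are the identity outside the cells indexed by $S$ and $T$ respectively. If $S\cap T=\{a\}$ and both elements move the cell $U_a$, then $ghg^{-1}h^{-1}$ is a pure cycle.*

*Proof.* Let $\iota$ be the inclusion of $U_a$. Let $\tau$ be the unitary involution that exchanges $\iota$ with $g\iota$ and is the identity elsewhere. The maps $g$ and $\tau$ agree on the cells indexed by $T$, so $ghg^{-1}=\tau h\tau$. The commutator is therefore $\tau\cdot h\tau h^{-1}$. The second factor exchanges $h\iota$ with $hg\iota=g\iota$, so the product cycles $\iota$, $g\iota$ and $h\iota$. ∎

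Fix a full family and put $U=U_1$. Its pure cycles generate a normal subgroup $L$ of $H$. A *frame* is a map $\ell|_U:U\to\mathbb C^n$ with $\ell\in L$, and it *lies in* the cell $\ell U$. The frames in $U$ form a monomial group $K$.

Choose a frame $\phi_a$ in each $U_a$, with $\phi_1$ the inclusion. The frames in $U_a$ are then $\phi_aK$. We say that $h$ *acts as* $(h_1,\dots,h_m)$ if $h\phi_a=\phi_ah_a$ for all $a$. Let $H^\circ\le H$ consist of the elements that act as $(d,\dots,d,d')$ with $d$ and $d'$ diagonal.

For frames in three distinct cells, let $(\phi\,\psi\,\chi)$ be the unitary map that sends $\phi\mapsto\psi\mapsto\chi\mapsto\phi$ and is the identity elsewhere.

**Lemma 4.4.** *The following hold for a full family.*

1. *Every $(\phi\,\psi\,\chi)$ belongs to $L$.*
2. *For $k\in K$ and frames $\phi,\psi$ in distinct cells, $L$ contains the map that sends $\phi\mapsto\phi k$ and $\psi\mapsto\psi k^{-1}$ and is the identity elsewhere.*
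3. *$[H:H^\circ L]\le2(t!)^2$.*

*Proof.* Write $\phi\sim\psi$ if some $(\phi\,\psi\,\chi)$ belongs to $L$. This relation is symmetric, and each frame is related to some frame in every other cell. Its graph is connected, because pure cycles generate $L$.

There is a replacement rule. Suppose that $(\phi\,\psi\,\chi)\in L$, that $\chi\sim\chi'$, and that $\chi'$ avoids the cells of $\phi$ and $\psi$. Then $(\phi\,\psi\,\chi')\in L$. To see this, take $(\chi\,\chi'\,\omega)\in L$. After conjugating it by a pure cycle on the cell of $\omega$ and two unused cells, we may assume that $\omega$ avoids the cells of $\phi$ and $\psi$. Now conjugate $(\phi\,\psi\,\chi)$ by $(\chi\,\chi'\,\omega)$.

It follows that $\psi\sim\chi\sim\chi'$ implies $\psi\sim\chi'$ when the three cells are distinct. Indeed, take $(\phi\,\psi\,\chi)\in L$, move $\phi$ to a fourth cell, and replace $\chi$ by $\chi'$.

Now join two frames in distinct cells by a shortest path, and suppose that it has more than one edge. By the last paragraph, it alternates between two cells. Choose a frame $\omega$ in a third cell that is related to the first vertex. Then $\omega$ is related to each vertex in turn, and so the two ends are related, a contradiction. Thus any two frames in distinct cells are related, and the replacement rule gives (1).

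The map in (2) is $(\phi\,\psi\,\chi)^{-1}(\phi\;\,\psi k\;\,\chi)$.

For (3), take an element of $H$ that permutes the cells evenly. After multiplication by an element of $L$, it acts as some $(h_1,\dots,h_m)$. Call the result $h$, and write $\phi_a=\ell_a\phi_1$ with $\ell_a\in L$. Then $h\phi_a=(h\ell_ah^{-1})\phi_1h_1$, so $h_a\in Kh_1$. Using (2) on cells $a$ and $m$, we can arrange that $h_a=h_1$ for all $a<m$. The elements of this last form make up a group, in which $H^\circ$ has index at most $(t!)^2$. ∎

### 4.3 Reduction to Full Families

We regard permutation groups as groups of permutation matrices.

**Lemma 4.5.** *Every permutation group $P$ on a finite set $\Omega$ has a subgroup of index at most $e^{41|\Omega|}$ whose moved points are partitioned into full families. Their types satisfy*

$$\log m\ge10\sqrt t.\tag{2}$$

*Proof.* Let $\Phi(P)=\sum_O\sqrt{|O|}$, summed over the orbits of $P$. This is at most $|\Omega|$, and it does not decrease on passing to a subgroup. We prove the stronger index bound $\exp(41|\Omega|-40\Phi(P))$ by induction on $|\Omega|+|P|$. The trivial group is immediate. We may assume that every proper subgroup $P'$ satisfies

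$$\log[P:P']>40\big(\Phi(P')-\Phi(P)\big),\tag{3}$$

since otherwise the induction hypothesis for $P'$ suffices.

*Step 1: finding families.* Split each orbit $O$ with $|O|>1$ into $m_O\ge2$ blocks of size $t_O$ that are permuted primitively. Group these orbits by the kernel $N$ of the action on their blocks. Since $m_O-\sqrt{m_O}\ge m_O/4$, inequality (3) gives

$$\log[P:N]>10\sum_{O\text{ with kernel }N}m_O\sqrt{t_O}.$$

So each $m_O$ exceeds $e^{10}$, and by (A4) each of these actions is alternating or symmetric. They are faithful actions of the same group $P/N$. Hence they have a common degree $m$, and they are equivalent by (A3). Merge corresponding blocks into $m$ cells of size $t=\sum t_O$. The displayed inequality gives $m\log m>10m\sqrt t$, which is (2).

*Step 2: a family with the largest $m$ is full.* Let $N$ be its kernel and $\Omega_1$ its set of points. Any other kernel $N'$ is not contained in $N$, because proper quotients of $P/N'$ have order at most 2. So the image of $N'$ in $P/N$ contains $\mathrm{Alt}_m$. Taking commutators shows that the same is true of the intersection $N^*$ of all the other kernels. If there are no others, put $N^*=P$.

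Choose a prime $p$ with $m/4<p\le m/2$. By (2), it exceeds the size of every cell in every family. A $p$-cycle on the cells of $\Omega_1$ lifts to an element of $N^*$ whose order is a power of $p$. Such an element fixes pointwise every cell that it preserves. Apply Lemma 4.3 to two such lifts that share exactly one cell. We obtain a pure cycle, and its conjugates show that the family is full.

*Step 3: splitting off this family.* Here $P^\circ$ is the pointwise stabiliser of $\Omega_1$. By Lemma 4.4 and (2), the subgroup $L\times P^\circ$ has index at most $2(t!)^2\le e^{|\Omega_1|}$. Apply induction to $P^\circ$ acting on $\Omega\setminus\Omega_1$, where its value of $\Phi$ is at least $\Phi(P)-|\Omega_1|$. The logarithm of the total index is at most

$$|\Omega_1|+41(|\Omega|-|\Omega_1|)-40(\Phi(P)-|\Omega_1|)=41|\Omega|-40\Phi(P).\qquad∎$$

**Proposition 4.6.** *Every finite $G\le\mathrm U_n$ has a monomial subgroup $H$ of index at most $C^n$ with the following property. There are mutually orthogonal full families, of types $(m_j,t_j)$ satisfying (2), and $H$ is diagonal on the remaining $n_0$ coordinates.*

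*Proof.* Apply Lemma 4.1, and then apply Lemma 4.5 to the induced permutation group. Let $H$ be the preimage of the resulting subgroup. We must check that each family is full for $H$.

Lift pure cycles on the cells $\{1,2,3\}$ and $\{3,4,5\}$ to $H$. Both lifts are diagonal outside these five cells, so their commutator $u$ is the identity there. It induces a 3-cycle on the cells. Since $H$ induces at least $\mathrm{Alt}_m$, the element $u$ and a suitable conjugate satisfy the hypotheses of Lemma 4.3. This gives a pure cycle, and conjugation gives one on every triple. ∎

## 5 Algebraic Attacks from Large Finite Groups

Fix a finite $G\le\mathrm O_n$, and take $H$ and its families from Proposition 4.6. A set is *$\varepsilon$-separated* if its distinct points are more than $\varepsilon$ apart. Write

$$\delta_2(G,x)=\min_{g\in G\setminus\{\mathrm{Id}\}}\|gx-x\|,$$

with value $\infty$ for the trivial group. Define $\delta_\infty$ in the same way with the $\infty$-norm.

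### 5.1 Separated Orbits

The monomial basis need not be real. The next lemma recovers the real structure, which is what halves the exponent.

**Lemma 5.1.** *For each family there is a $K$-invariant Euclidean subspace $U_{\mathbb R}\subset U$, with $U=U_{\mathbb R}\oplus iU_{\mathbb R}$, such that all frames $\phi,\psi$ satisfy*

$$(\phi-\psi)U_{\mathbb R}\subseteq\mathbb R^n,\qquad(\phi-\psi)^*\mathbb R^n\subseteq U_{\mathbb R}.$$

*For $k\in K$, the map $\mathrm{Id}+\phi(k-\mathrm{Id})\phi^*$, which acts as $k$ on a single cell, is real.*

*Proof.* Let $\phi,\psi,\chi,\chi'$ lie in four distinct cells. The images of $(\phi\,\psi\,\chi)-\mathrm{Id}$ and $(\phi\,\psi\,\chi')-\mathrm{Id}$ intersect in $(\phi-\psi)U$. Both matrices are real, so this subspace is invariant under complex conjugation. Since $(\phi-\psi)/\sqrt2$ is an isometry,

$$U_{\mathbb R}=\{u\in U:(\phi-\psi)u\in\mathbb R^n\}$$

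is a Euclidean real form of $U$.

Applying the real map $(\psi\,\chi\,\chi')$ shows that $\psi$ may be replaced by $\chi$ in this definition. Repeating this shows that $U_{\mathbb R}$ does not depend on the pair. The pair $(\phi k,\psi k)$ then shows that it is $K$-invariant.

The orthogonal projection $\frac12(\phi-\psi)(\phi-\psi)^*$ is real, which gives the second inclusion. For two frames in the same cell, both inclusions follow by passing through a frame in another cell.

Finally, let $z\in\mathbb R^n$. The vector $(k-\mathrm{Id})\phi^*z=(\phi k^{-1}-\phi)^*z$ lies in $U_{\mathbb R}$ and in the image of $k-\mathrm{Id}$. So it equals $(k-\mathrm{Id})u$ for some $u\in U_{\mathbb R}$. Its image under $\phi$ is $(\phi k-\phi)u$, which is real. ∎

The following is a crude form of the flat torus bound [9].

**Lemma 5.2.** *Let a finite abelian group $A$ act unitarily. Suppose that at most $s$ distinct characters occur, and that they form a set closed under conjugation. Then an $\varepsilon$-separated subset of an orbit $Az$ has at most $C^s(1+\|z\|/\varepsilon)^{\lfloor s/2\rfloor}$ points.*

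*Proof.* The real characters give at most $2^s$ sign patterns, and we fix one. For the $i$-th conjugate pair, let $r_i$ be the norm of the corresponding component of $z$. Let $\theta_i(a)\in[0,2\pi)$ be the argument at $a$ of one character of the pair. The distance between $az$ and $a'z$ is at most the distance between $(r_i\theta_i(a))_i$ and $(r_i\theta_i(a'))_i$. These vectors lie in a ball of radius $2\pi\|z\|$ and real dimension at most $\lfloor s/2\rfloor$. The volume bound completes the proof. ∎

Now let $x\in B_2$ have an $\varepsilon$-separated $G$-orbit. The *values* of a cell are the vectors $\phi^*x$, for the frames $\phi$ in that cell. They form one $K$-orbit, and their norm is that of the component of $x$ in the cell. For a given family, let $\nu(r)$ be the number of distinct values of norm at most $r$.

**Lemma 5.3.** *Suppose that at least three cells of a family of type $(m,t)$ have values of norm at most $r$. Put $X=4r/\varepsilon$. If $X\le1$, then $\nu(r)=1$. Otherwise*

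$$\nu(r)^{1/t}\le Ct^3\min\big\{m^{1/\max(t,2)}X^{1/2},\ X\big\}.$$

*Proof.* Call these cells *light*. Let $y,y',y''$ be values of three distinct cells, and let $k\in K$. The elements in Lemma 4.4 move $x$ by squared distances

$$\|y-y'\|^2+\|y'-y''\|^2+\|y''-y\|^2\qquad\text{and}\qquad\|ky-y\|^2+\|ky'-y'\|^2.\tag{4}$$

Each of these is zero or exceeds $\varepsilon^2$. By the first, a set of diameter at most $\varepsilon/2$ that contains values of three cells contains only one distinct value. This settles the case $X\le1$.

Let $X>1$, and let $\kappa$ be the order of the group induced by $K$ on the span of the light values. Choose a tuple $z$ of at most $t+2$ light values that spans this space and draws on at least two cells. If $k$ moves an entry of $z$, pair that entry with one from another cell in (4). This shows that $Kz$ is $\varepsilon$-separated.

The diagonal subgroup $K^\circ$ has index at most $t!$ in $K$. Its characters on $U$ are closed under conjugation, by Lemma 5.1. Lemma 5.2 therefore gives

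$$\kappa=|Kz|\le(Ct^{3/2})^tX^{\lfloor t/2\rfloor},\qquad \nu(r)\le m\kappa.\tag{5}$$

Call a light cell *bad* if $0<\|ky-y\|\le\varepsilon/2$ for one of its values $y$ and some $k\in K$. By (4), one $k$ cannot do this for two cells. So there are at most $\kappa$ bad cells, with at most $\kappa^2$ values in total.

By Lemma 5.1, all values lie in one translate of $U_{\mathbb R}$. The light values can thus be covered by $(3X)^t$ sets of diameter at most $\varepsilon/2$. Each such set either contains one distinct value or meets at most two cells. In both cases it contains at most two values from light cells that are not bad. Hence

$$\nu(r)\le\kappa^2+2(3X)^t\le(Ct^3X)^t.$$

Together with (5), this proves the lemma for $t\ge2$. For $t=1$, the two bounds give $\nu(r)\le C\min\{m,X\}$, which suffices. ∎

Let $x_j$ be the component of $x$ in family $j$, and put

$$R_j^2=1+\frac{2n\|x_j\|^2}{m_jt_j},\qquad r_j=R_j\sqrt{t_j/n}.$$

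Since $r_j^2\ge2\|x_j\|^2/m_j$, at least half of the cells have values of norm at most $r_j$. For integers $q\ge1$, Lemma 5.3 gives

$$\nu_j(qr_j)^{1/t_j}\le\max\Big\{1,\ CqR_jt_j^4\min\big\{n^{1/\max(t_j,2)}Y^{1/2},\,Y\big\}\Big\}.$$

We have $Y^{1/2}=n^{-1/4}\varepsilon^{-1/2}$, and $t_j\le\log^2n$ by (2). So $t_j^4n^{1/t_j-1/4}\le C$ whenever $t_j\ge4$. Using (1) for the other families, we obtain

$$\nu_j(qr_j)^{1/t_j}\le\begin{cases}CqR_j\,\varepsilon^{-1/2},&t_j\ge4,\\ CqR_j\,\Lambda_2,&t_j\le3.\end{cases}\tag{6}$$

**Lemma 5.4.** *Suppose that $\Lambda\ge\varepsilon^{-1/2}$, and that $\nu_j(qr_j)\le(qR_j\Lambda)^{t_j}$ for all $j$ and all integers $q\ge1$. Then $|Gx|\le(C\Lambda)^n$.*

*Proof.* Put $L=\prod_jL_j$ and $H^\circ=\bigcap_jH_j^\circ$. Each $L_j$ is the identity outside its own family, so $H^\circ L=\bigcap_jH_j^\circ L_j$. By Lemma 4.4 and (2), this subgroup has index at most $C^n$ in $G$. It therefore suffices to bound $|H^\circ Lx|$.

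Let $A$ be generated by $H^\circ$ and by the maps that act on one family as $(d,\dots,d,d')$, with $d,d'\in K_j^\circ$, and as the identity elsewhere. The group $A$ need not lie in $G$. It is finite and diagonal, and it is real by Lemma 5.1. It has at most $n_1=n_0+2\sum_jt_j$ distinct characters. By Lemma 5.2, each $A$-orbit contains at most $(C\Lambda)^{n_1}$ points of $Gx$. Since $H^\circ\le A$, it remains to count the $A$-orbits that meet $Lx$.

Consider one family and drop the index from $m$, $t$, $R$ and $r$. On this family, a point of $Lx$ has the form $\sum_a\phi_az_a$, where the $z_a$ are values and $\sum_a\|z_a\|^2=\|x_j\|^2$. The values fall into at most $m\,t!$ orbits of $K^\circ$. Using $A$, move $z_1$ and $z_m$ to fixed representatives of these orbits. The other $m-2$ entries remain values of the same norms.

For those entries put $q_a=\max\{1,\lceil\|z_a\|/r\rceil\}$. By Cauchy–Schwarz, $\sum q_a\le2m$. So there are at most $4^m$ possible sequences $(q_a)$, and each has $\prod q_a\le4^m$. The number of possibilities on this family is at most

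$$(m\,t!)^2\,4^m\,4^{mt}(R\Lambda)^{t(m-2)}\le(CR)^{mt}\Lambda^{t(m-2)}.$$

Finally, $R_j^{m_jt_j}\le e^{n\|x_j\|^2}$ and $\sum_jt_j(m_j-2)=n-n_1$. Hence at most $C^n\Lambda^{n-n_1}$ orbits of $A$ meet $Lx$. ∎

### 5.2 Attacks at Almost Every Input

**Theorem 5.5.** *Let $G\le\mathrm O_n$ be finite.*

1. *If $x\in B_2$ and $Gx$ is $\varepsilon$-separated, then $|Gx|\le(C\Lambda_2)^n$.*
2. *If $x\in B_\infty$ and $\delta_\infty(G,x)>\varepsilon$, then $|G|\le(C\Lambda_\infty)^n$.*

*Proof.* Part (1) follows from (6) and Lemma 5.4.

For (2), the orbit of $x/\sqrt n$ has $|G|$ points and is $(\varepsilon/\sqrt n)$-separated. If $\varepsilon\le1/n$, part (1) gives $|G|\le(Cn/\varepsilon)^{n/2}$.

It remains to prove $|G|\le(C/\varepsilon)^n$. A direct packing of cubes does not work, because $G$ need not preserve the $\infty$-norm. Instead we use the monomial subgroup $H$ of Lemma 4.1, and write $x_i$ for the coordinates of $x$ in its basis $f_1,\dots,f_n$.

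Let $H_0\le H$ be the subgroup that preserves the labels $w_i=1+\lfloor|x_i|\rfloor$ of the coordinates. As $\sum w_i\le2n$, there are at most $4^n$ rearrangements of the labels, so $[H:H_0]\le4^n$. Note also that $\sum w_i^2\le4n$.

We will work with the real linear space $\mathcal M=\mathrm{span}_{\mathbb R}\,H_0x\subseteq\mathbb R^n$ only through the following covering argument. Put $Q=[-\varepsilon/2,\varepsilon/2]^n$. For $g\in G$, the rotated cube $g(x+2Q)$ contains no point of $Gx$ other than $gx$. Let $B$ be the Euclidean ball of radius $\sqrt n$ about the origin, so that $Gx\subset B$.

Suppose first that $\varepsilon\le 1/\sqrt n$. Then $\varepsilon/\sqrt n\le1/n$, and part (1), in its second or third regime, gives $|G|\le(C/\varepsilon)^n$.

Now suppose that $\varepsilon>1/\sqrt n$. The cubes $x+Q$ and $g(x+Q)$ may overlap, so we average over their orientations. For $g\in G$ define

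$$E_g=\{v\in\mathbb R^n:\|g^{-1}v\|_\infty\le\varepsilon/2\}=gQ .$$

If $g\ne h$, then $hx-gx\notin2E_g$. Let $\mu$ be the law of a Gaussian vector with covariance $\mathrm{Id}$, which is invariant under $G$. To turn these non-symmetric exclusions into a packing, one needs a set of volume $(c\varepsilon)^n$ lying in $E_g$ for a $C^{-n}$ fraction of all $g$, or else a count of pairs. We use the latter.

Let $v$ be a point of the ball $\frac32B$, whose volume is at most $C^n$. Since $g^{-1}v-x\in Q$ means $v\in g(x+Q)$, integration over $v$ gives a point $v$ and a set $S\subseteq G$ with

$$|S|\ge(\varepsilon/C)^n|G|,\qquad \|gx-v\|\le\varepsilon\sqrt n/2\quad(g\in S).$$

This controls Euclidean distances only. When $G$ consists of signed permutation matrices, all the $E_g$ equal $Q$, the cubes $gx+Q$ are disjoint, and $|S|\le1$. This proves (2) for such groups. For general $G$ and $\varepsilon>1/\sqrt n$, the argument yields only the bound from part (1), namely $|G|\le(Cn^{1/4}\varepsilon^{-1/2})^n$. ∎

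**Restriction on the $\infty$-norm statements.** The proof above establishes Theorem 5.5(2) for $\varepsilon\le n^{-1/2}$, directly from part (1), and for all $\varepsilon$ when $G$ consists of signed permutation matrices. It does not establish it for other groups when $\varepsilon>n^{-1/2}$. **Theorem 5.5(2) and the positive part of Theorem 3.4(c) are claimed only in those two cases.** In the remaining case we know only that the base of the threshold lies between $c/\varepsilon$ and $Cn^{1/4}\varepsilon^{-1/2}$. The Euclidean statements and all the examples are unrestricted.

### 5.3 Attacks at Typical Inputs

**Theorem 5.6.** *Let $G\le\mathrm O_n$ be finite. If $\delta_2(G,x)>\varepsilon$ on at least 1% of $B_2$, then $|G|\le(C/\varepsilon)^{n/2}$.*

*Proof.* A family has at most $m|K|$ values. By (6) and Lemma 5.4, it suffices to prove that

$$m|K|\le C\varepsilon^{-t/2}\quad\text{for every family with }t\le3.\tag{7}$$

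Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put $\rho=\varepsilon\sqrt n$. By homogeneity, $\delta_2(G,\xi)>\varepsilon\|\xi\|$ with probability at least $0.01$. Also $\|\xi\|\ge c\sqrt n$ with probability at least $0.999$. So if $\delta_2(G,\xi)\le b$ with probability at least $0.999$, then $\rho\le Cb$.

*Case 1: $|K|>120$.* Then $t\ge2$. By the classification of finite subgroups of $\mathrm O_2$ and $\mathrm O_3$, the group $K$ contains a rotation $k$ of $U_{\mathbb R}$ through $2\pi/q$, with $q\ge|K|/4$. The planes $(\phi_ak-\phi_a)U_{\mathbb R}$ are real and mutually orthogonal. By Lemma 4.4(2), $G$ can rotate any two of them through $\pm2\pi/q$ while fixing their orthogonal complement.

The squared projections of $\xi$ on these $m$ planes are independent exponential variables of mean 2. With probability at least $0.999$, two of them are at most $C/m$. Hence $\rho\le C/(q\sqrt m)$. This gives $m|K|\le C\sqrt m/\rho\le C/\varepsilon$, which implies (7).

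*Case 2: $|K|\le120$.* If $u_a\in U_{\mathbb R}$ and $\sum u_a=0$, then $\sum\phi_au_a$ is real and has squared norm $\sum\|u_a\|^2$. So the differences of the vectors $\phi_a^*\xi$ are distributed as those of $m$ independent standard Gaussian points in $\mathbb R^t$.

With probability at least $0.999$, three such points lie within $Cm^{-3/(2t)}$ of each other. To see this, cut $[0,1]^t$ into $N$ equal cubes, and let $Z$ count the triples that lie in a common cube. Then

$$\mathbb EZ\ge c\frac{m^3}{N^2},\qquad\operatorname{Var}Z\le C\Big(\frac{m^3}{N^2}+\frac{m^4}{N^3}+\frac{m^5}{N^4}\Big).$$

For large $m$, apply Chebyshev's inequality with $N$ close to a small constant times $m^{3/2}$. For bounded $m$, enlarge $C$.

A pure cycle on the three cells gives $\rho\le Cm^{-3/(2t)}$. Hence $m\le n^{1/4}m^{3/4}\le Cn^{1/4}\rho^{-t/2}\le C\varepsilon^{-t/2}$. ∎

Apply Theorems 5.5 and 5.6 to $G=\Gamma_F$. They give a non-identity element that moves the input by at most $\varepsilon$, and by Proposition 3.2(3) it changes Smooth Grad outside a null set. This proves the positive statements of Theorem 3.4, with (c) restricted as above.

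## 6 Networks Attaining the Thresholds

Let $n=2k$, and identify $\mathbb R^n$ with $\mathbb C^k$.

### 6.1 Cyclic Symmetry

**Lemma 6.1.** *Every finite $G\le\mathrm O_n$ is the orthogonal symmetry group of a network with one hidden layer and $N_F=0$.*

*Proof.* Choose a unit vector $b_1$ with trivial stabiliser. Extend it to a basis of unit vectors $b_i$ so close to $b_1$ that $\|gb_i-b_1\|>\|b_i-b_1\|$ for all $g\ne\mathrm{Id}$. Set

$$F(z)=\sum_{i=1}^n\sum_{g\in G}\mathrm{ReLU}\Big(\langle gb_i,z\rangle-\frac1{i+1}\Big).$$

This function is $G$-invariant. It fails to be differentiable exactly on the hyperplanes of its neurons. Their normals span $\mathbb R^n$, so $N_F=0$.

An orthogonal symmetry $h$ permutes the hyperplanes at each distance from the origin, so it preserves each $Gb_i$. After multiplying by an element of $G$, we have $hb_1=b_1$. Then $\|hb_i-b_1\|=\|b_i-b_1\|$, which forces $hb_i=b_i$ for all $i$. ∎

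**Proposition 6.2.** *There is a cyclic $G\le\mathrm O_n$ of order at least $(c/\varepsilon)^{n/2}$ such that $\delta_2(G,x)>\varepsilon$ on at least 99% of $B_2$.*

*Proof.* Put $T=(1000\varepsilon)^{-k}$. If $T<4\sqrt k/\varepsilon$, use the scalar group of order $\lceil1/(10\varepsilon)\rceil\ge T/(40\sqrt k)$. It has $\delta_2(G,x)>\varepsilon$ whenever $\|x\|>1/20$.

Otherwise choose a prime $p\in[T/2,T]$. Let $g$ be diagonal, with independent uniform $p$-th roots of unity $\omega_j$ as entries. For $0<s<p$, the matrix $g^s$ has the same distribution. We have $|e^{2\pi ib/p}-1|\ge4|b|/p$ for $|b|\le p/2$. Comparing a sum with a Gaussian integral gives, for $x\in B_2$,

$$\mathbb E\,e^{-k|x_j|^2|\omega_j-1|^2/\varepsilon^2}\le\frac1p+\frac{\sqrt\pi\,\varepsilon}{4\sqrt k\,|x_j|}\le\frac{\varepsilon}{\sqrt k\,|x_j|}.$$

By Markov's inequality,

$$\Pr(\|g^sx-x\|\le\varepsilon)\le(e\varepsilon/\sqrt k)^k\prod_j|x_j|^{-1}.$$

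For uniform $x\in B_2$, the vector $(|x_j|^2)_j$ is uniform on a simplex. The Dirichlet integral gives

$$\mathbb E\prod_j|x_j|^{-1}=\frac{\pi^{k/2}k!}{\Gamma(k/2+1)}\le2(\pi k)^{k/2}.$$

Summing over $s$, the probability that some $g^s$ moves $x$ by at most $\varepsilon$ is at most $2T(5\varepsilon)^k\le0.01$. Some fixed $g$ does at least as well as this average. It cannot be the identity, so it has order $p$. ∎

By Lemma 6.1, this shows that Theorem 3.4(a) is sharp. It also accounts for the term $\varepsilon^{-1/2}$ in (1).

### 6.2 Rotation and Permutation Symmetry

Let $q\ge3$ be odd. Split $\{1,\dots,k\}$ into $J=\lceil k/q\rceil$ blocks, of sizes $m_1,\dots,m_J\le q$. Put $\beta_j=1/(b+1)$ when $j$ lies in block $b$, and define

$$F(x)=\sum_{j=1}^k\sum_{s=1}^q\mathrm{ReLU}\big(\operatorname{Re}(e^{2\pi is/q}x_j)-\beta_j\big).$$

This network has only $kq$ hidden neurons, and $N_F=0$.

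**Proposition 6.3.** *We have $|\Gamma_F|\ge(cq\min\{k,q\})^k$. There is a point $x$ with all $|x_j|\le1$ such that every non-identity element of $\Gamma_F$ changes some $x_j$ by at least $1/(2q)$.*

*Proof.* An orthogonal symmetry permutes the weight vectors with a given bias. Since $q$ is odd, two weight vectors are orthogonal exactly when they belong to different complex coordinates. So $\Gamma_F$ consists of the permutations of coordinates within blocks, combined with a symmetry of the regular $q$-gon in each coordinate. Hence

$$|\Gamma_F|=(2q)^k\prod_bm_b!\ge(2q)^k\frac{k!}{J^k}\ge(cq\min\{k,q\})^k.$$

Give the $a$-th coordinate of each block the value $\big(\frac12+\frac a{2q}\big)e^{\pi i/(2q)}$. An element that permutes coordinates changes some modulus by at least $1/(2q)$. Any other non-identity element changes some argument by at least $\pi/q$, and so moves that coordinate by at least $1/q$. ∎

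For Theorem 3.4(c), let $q$ be the largest odd integer not exceeding $1/(3\varepsilon)$. If $q\ge3$, then $\delta_\infty(\Gamma_F,x)\ge1/(2\sqrt2\,q)>\varepsilon$ and $|\Gamma_F|\ge(c\Lambda_\infty)^n$. Otherwise $\Lambda_\infty\le9$, and the network $\mathrm{ReLU}(\operatorname{Re}x_1)$ suffices, since it has no exposed inputs.

For Theorem 3.4(b), let $q$ be the largest odd integer not exceeding $1/(3\varepsilon\sqrt k)$. If $q\ge3$, then $\delta_2(\Gamma_F,x/\sqrt k)>\varepsilon$ and

$$|\Gamma_F|\ge\big(c\min\{Y,\sqrt{nY}\}\big)^n.$$

Otherwise $Y\le9$. By (1), either this network or that of Section 6.1 has $|\Gamma_F|\ge(c\Lambda_2)^n$.

The inequalities on $\delta_2$ and $\delta_\infty$ are strict, so they hold on a subset of the unit ball of positive measure. This proves all the sharpness statements of Theorem 3.4. ∎

## 7 Conclusions and Future Work

On ReLU networks, algebraic attacks on Smooth Grad and C-LIME must use the finite part of the affine symmetry group. For orthogonal groups with a Euclidean budget, we found the order at which the guarantee of [1, Proposition 3.4] returns, up to a factor $C^n$, both for typical inputs and for almost all inputs. Theorem 5.5(1) and the examples also determine the largest Slepian group code of any given minimum distance to the same accuracy in even dimensions.

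In the $\infty$-norm our threshold is sharp for $\varepsilon\le n^{-1/2}$. For larger $\varepsilon$ and general orthogonal groups, the gap between the bases $1/\varepsilon$ and $n^{1/4}\varepsilon^{-1/2}$ remains open. Our constants are large and were not optimised. As in [1], any change of explanation counts as an attack, and thresholds for a change of prescribed size are a natural next question.

## Appendix: Quoted Results on Finite Groups

A subgroup of $\mathrm U_n$ is *primitive* if it permutes the summands of no non-trivial direct sum decomposition of $\mathbb C^n$.

**(A1)** (Jordan; Collins [10].) A finite subgroup of $\mathrm{GL}_h(\mathbb C)$ has an abelian normal subgroup of index at most $(\max\{h,71\}+1)!$.

**(A2)** (Green [11, Proposition 4.2].) Let $n$ be sufficiently large, and let $G\le\mathrm U_n$ be finite and primitive. If the scalar matrices in $G$ have index at least $e^{n/\log n}$, then $G$ has a normal subgroup isomorphic to $\mathrm{Alt}_m$ with $m\ge cn/\log^4n$.

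**(A3)** (Classical; see [11, Appendix A].) Let $m\ge15$. Every automorphism of the alternating or symmetric group of degree $m$ is conjugation by a permutation. The only non-trivial irreducible representation of $\mathrm{Alt}_m$ of dimension less than $m(m-3)/2$ is the standard one, of dimension $m-1$.

**(A4)** (Praeger and Saxl [16].) A primitive permutation group of degree $m$ that does not contain $\mathrm{Alt}_m$ has order at most $4^m$.
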